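\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cSo}{\mathcal{S}_{\circ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the moderate deviation theorem\\
for classical communication over quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
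\maketitle

\begin{abstract}
Chubb, Tan and Tomamichel determined, to second order, the best rate of a memoryless classical-quantum channel when the error probability tends to zero or to one subexponentially. We give a short, self-contained proof of their theorem in its original generality: the output space is finite-dimensional, the input set is arbitrary, and the dispersions may vanish. Both one-shot bounds come from a single truncation of the identity matrix. The decoder consists of telescoping differences of inverses, and its union bound follows from the fact that inversion reverses the operator order. In the converse, each codeword is tested against its own reference state, and the symmetric subspace takes the place of a net of states. The same argument recovers the second-order expansion at fixed error. It also recovers the moderate deviation expansion for testing between finite-dimensional product states, when the factors of the alternative have eigenvalues bounded away from zero.
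\end{abstract}

\section{Introduction}

A classical-quantum (c-q) channel can carry messages reliably at every rate below its capacity~\cite{holevo98,sw97}. At a finite block length $n$, reliability has a price in rate. The \emph{moderate deviation} regime describes this price for error probabilities $e^{-na_n^2}$, where $\{a_n\}_n$ is a \emph{moderate sequence}: a positive sequence with $a_n\to0$ and $\sqrt n\,a_n\to\infty$. Chubb, Tan and Tomamichel~\cite{ctt17} showed that the optimal rate then lies below capacity by a multiple of $a_n$ fixed by the channel dispersion. They also proved a matching statement above capacity.

Their proof passes from codes to hypothesis tests, and from tests to classical tail probabilities, using substantial earlier results at each step. Further machinery handles infinite input sets. Our purpose is to give a direct proof, which uses only textbook facts about matrices, relative entropy and probability measures.

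\paragraph*{Main results.}
Let $\{a_n\}_n$ be moderate and put $\eps_n=e^{-na_n^2}$. We reprove the two theorems of Ref.~\cite{ctt17}.
\begin{enumerate}
\item Section~\ref{sec:hypo} treats hypothesis testing. For finite-dimensional states with $\rho$ supported within the support of $\sigma$, the best type-II error exponent per copy is
\[
D(\rho\|\sigma)\mp\sqrt{2V(\rho\|\sigma)}\,a_n+o(a_n)
\]
at type-I error $\eps_n$ and $1-\eps_n$, respectively. The factors may also differ from one another, provided the eigenvalues of the alternative factors stay bounded away from zero. No lower bound on the variance is needed.

\item Section~\ref{sec:channels} contains the main theorem. For a memoryless c-q channel with any input set and a finite-dimensional output space, the best rates at average error $\eps_n$ and $1-\eps_n$ are
\[
C-\sqrt{2V_{\min}}\,a_n+o(a_n)
\qquad\text{and}\qquad
C+\sqrt{2V_{\max}}\,a_n+o(a_n).
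\]
Here $C$ is the capacity, and $V_{\min},V_{\max}\ge0$ are the extreme dispersions.
\end{enumerate}
The proof also covers a fixed error probability, so even the operational meaning of $C$, $V_{\min}$ and $V_{\max}$ need not be imported.

Three observations make the argument short. First, write the identity as a matrix between the eigenbases of two states, and delete the entries whose likelihood ratio is small. The resulting operator gives both one-shot bounds, for small and large errors alike. Second, for any $A_1,\dots,A_M\ge0$, the operators
\[
(I+A_1+\dots+A_{m-1})^{-1}-(I+A_1+\dots+A_m)^{-1}
\]
are positive, sum to at most $I$, and satisfy a one-line union bound. Third, the converse may use a different tensor power as the reference for every codeword. We take the midpoint between the codeword's average letter and the optimal output state. This one choice serves for codewords both near capacity and far from it.

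\paragraph*{Related work.}
The classical theory is due to Altu\u{g} and Wagner~\cite{altug14} and to Polyanskiy and Verd\'u~\cite{pv10}. Independently of Ref.~\cite{ctt17}, Cheng and Hsieh~\cite{ch18} treated c-q channels with finite input sets at rates below capacity. The fixed-error expansions are due to Li~\cite{li14} and Tomamichel and Hayashi~\cite{th13} for testing, and to Tomamichel and Tan~\cite{tt15} for coding.

Several steps of the original proof have since been simplified. Cheng~\cite{cheng23} reduced coding to testing without the Hayashi--Nagaoka inequality, using the pretty-good measurement, a trace inequality and a concavity property. Cheng and Liu~\cite{cl26} and Lizarribar-Carrillo, Vazquez-Vilar and Koch~\cite{lvk26} compared quantum tests directly with classical ones, and Ref.~\cite{lvk26} deduces the small-error moderate deviation expansion for identical copies. For arbitrary input sets, the recent fixed-error analysis of Ref.~\cite{bhlss26} still uses a net. Table~\ref{tb:routes} compares these ingredients with ours.

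\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.3cm}|p{4.3cm}|p{4.3cm}|p{4.1cm}|}
\hline
step & proof in Ref.~\cite{ctt17} & later work & this proof\\
\hline
decoding & Hayashi--Nagaoka inequality, via the Wang--Renner bound \cite{hn03,wr12} & pretty-good measurement and a trace inequality \cite{cheng23} & differences of inverses, Eq.~\eqref{eq:union}\\
\hline
reduction to classical tails & hierarchy of one-shot quantities \cite{th13} & separate upper and lower comparisons \cite{cl26,lvk26} & one truncated matrix, Lemma~\ref{lem:trunc}\\
\hline
tail bounds & Chernoff bound and Rozovsky's theorem \cite{roz02} & Rozovsky's theorem, in Ref.~\cite{lvk26} & Chernoff bound and tilting, Lemma~\ref{lem:tail}\\
\hline
arbitrary input sets & Carath\'eodory reduction, net and continuity lemma \cite{tt15} & finite net \cite{bhlss26} & symmetric subspace and one convergent subsequence\\
\hline
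\end{tabular}
\caption{Ingredients of the coding theorem. Each entry in the last column is proved below.}
\label{tb:routes}
\end{table}

Many of the underlying ideas are borrowed. The classical random variable is that of Nussbaum and Szko{\l}a~\cite{ns09}. The columns of our truncated matrix are the vectors that Li~\cite{li14} orthonormalises to build his test, and our testing converse is a variant of his. The resulting bounds for a single test do not improve on Refs.~\cite{li14,cl26,lvk26}; what matters here is that Lemma~\ref{lem:trunc} has the form our decoder needs. That decoder is a smoothed version of Feinstein's rule of accepting the first plausible message~\cite{feinstein54}. Its nearest quantum relatives known to us are sequential decoding~\cite{wilde13} and the measurement of Beigi and Tomamichel~\cite{bt23}, which uses the derivative of the logarithm. We have not found the decoder itself in the literature.

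Reference states adapted to the codeword appear in Refs.~\cite{hayashi09,tt15}. Dominating all tensor powers by one operator is the universal-state, or post-selection, technique~\cite{hayashi09u,ckr09}, which was applied to the strong converse exponent in Ref.~\cite{mo17}. Lemmas~\ref{lem:centre} and~\ref{lem:tail} are standard, and we include their proofs for completeness.

\section{Preliminaries}

\subsection{Notation and codes}

Logarithms are natural; another base only rescales the results. We write $I$ for the identity, $\norm{X}^2=\Tr X^\dagger X$, and $\Phi$ for the standard normal distribution function.

A c-q channel $\cW$ maps an arbitrary nonempty set $\cX$ to states on a Hilbert space $\cH$ of dimension $d<\infty$. Without loss of generality, the supports of the outputs span $\cH$. A code of length $n$ and size $M$ consists of words $x^{(1)},\dots,x^{(M)}\in\cX^n$ and a POVM $\{T_m\}_{m=1}^M$ on $\cH^{\otimes n}$. Its average error is
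\[
\frac1M\sum_{m=1}^M\Tr\rho^{(m)}(I-T_m),
\qquad\text{where}\quad
\rho^{(m)}=\bigotimes_{i=1}^n\cW\bigl(x^{(m)}_i\bigr).
\]
For $\eps\in(0,1)$, let $M^*(n,\eps)$ be the largest size of a code with average error at most $\eps$, and put $R^*(n,\eps)=\frac1n\log M^*(n,\eps)$. This is finite because the success probability is at most $d^n/M$.

\subsection{Information quantities and channel parameters}

The relative entropy and its variance are
\[
D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma),\qquad
V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2
\]
if the support of $\sigma$ contains that of $\rho$, and $+\infty$ otherwise. Recall that $D\ge0$, with equality only for equal states, and that $D$ is convex and lower semicontinuous in $\sigma$. Both $D$ and $V$ are jointly continuous where $\sigma>0$, since $x\log x$ and $x\log^2x$ are continuous on $[0,1]$.

Let $\cSo$ be the closure of the image of $\cW$. The set $\cP$ of Borel probability measures on $\cSo$ is compact and metrisable under weak convergence. For $P\in\cP$ define the mean state and the Holevo information
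\[
\bar\rho_P=\int\rho\dd P(\rho),\qquad
\chi(P)=\int D(\rho\|\bar\rho_P)\dd P(\rho)=H(\bar\rho_P)-\int H(\rho)\dd P(\rho),
\]
where $H$ is the von Neumann entropy. The last expression shows that $\chi$ is continuous. Expanding the logarithms gives, for every state $\sigma$,
\begin{equation}\label{eq:donald}
\int D(\rho\|\sigma)\dd P(\rho)=\chi(P)+D(\bar\rho_P\|\sigma).
\end{equation}
Put $C=\max_{P\in\cP}\chi(P)$ and let $\Pi$ be the compact set of maximisers. The dispersions are
\begin{equation}\label{eq:dispersions}
V_{\min}=\inf_{P\in\Pi}\int V(\rho\|\bar\rho_P)\dd P(\rho),\qquad
V_{\max}=\sup_{P\in\Pi}\int V(\rho\|\bar\rho_P)\dd P(\rho).
\end{equation}

\begin{lem}[Divergence centre; cf.~\cite{sw01,tt15}]\label{lem:centre}
There is a state $\sigma^*>0$ with $D(\rho\|\sigma^*)\le C$ for all $\rho\in\cSo$. Every $P\in\Pi$ has $\bar\rho_P=\sigma^*$, and $D(\rho\|\sigma^*)=C$ for $P$-almost every $\rho$.
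\end{lem}
\begin{proof}
Fix $P_0\in\Pi$ and let $\sigma^*$ be its mean. Given $\rho\in\cSo$ and $t\in(0,1)$, mix $P_0$ with the point mass at $\rho$, giving the latter weight $t$. The mixture $P_t$ has mean $\sigma_t=(1-t)\sigma^*+t\rho$. By~\eqref{eq:donald} for $P_0$,
\[
C\ge\chi(P_t)=(1-t)\int D(\rho'\|\sigma_t)\dd P_0(\rho')+tD(\rho\|\sigma_t)\ge(1-t)C+tD(\rho\|\sigma_t).
\]
Thus $D(\rho\|\sigma_t)\le C$, and $t\to0$ gives $D(\rho\|\sigma^*)\le C$. In particular the support of $\sigma^*$ contains that of every output, so $\sigma^*>0$. For any $P\in\Pi$, Eq.~\eqref{eq:donald} now gives $C+D(\bar\rho_P\|\sigma^*)=\int D(\rho\|\sigma^*)\dd P\le C$. The remaining claims follow.
\end{proof}

For every $P\in\cP$ we define
\begin{equation}\label{eq:tau}
\tau_P=\tfrac12(\bar\rho_P+\sigma^*),\qquad v(P)=\int V(\rho\|\tau_P)\dd P(\rho).
\end{equation}
The function $v$ is continuous, because $V$ is uniformly continuous on the compact set of pairs $(\rho,\tau)$ with $\tau\ge\sigma^*/2$. On $\Pi$ we have $\tau_P=\bar\rho_P=\sigma^*$. Hence $V_{\min}$ and $V_{\max}$ are the minimum and maximum of $v$ on $\Pi$.

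\subsection{Tail bounds}\label{sec:tail}

We handle three regimes together. Each is specified by a scale $a_n$, a tolerated error $\theta_n$ and a constant $z$:
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
regime & $a_n$ & $\theta_n$ & $z$\\
\hline
small error & moderate & $\eps_n=e^{-na_n^2}$ & $-\sqrt2$\\
large error & moderate & $1-\eps_n$ & $+\sqrt2$\\
fixed error & $n^{-1/2}$ & $\eps\in(0,1)$ & $\Phi^{-1}(\eps)$\\
\hline
\end{tabular}
\end{center}
In all three we use the slack $\delta_n=e^{-na_n^2}/n$. It satisfies
\begin{equation}\label{eq:slack}
\delta_n=o\bigl(\min\{\theta_n,1-\theta_n\}\bigr),\qquad
\log(1/\delta_n)=na_n^2+\log n=o(na_n).
\end{equation}
We always take $n$ large enough that $\theta_n\pm2\delta_n\in(0,1)$. For a real random variable $S$ and $p\in(0,1)$, the $p$-quantile is
\[
q_p(S)=\min\{\gamma\in\mathbb{R}:\Pr[S\le\gamma]\ge p\}.
\]

\begin{lem}[Quantiles of independent sums]\label{lem:tail}
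For each $n$, let $S_n$ be a sum of $n$ independent variables $Z_{n,i}$ with $\E e^{|Z_{n,i}|}\le B$, where $B$ does not depend on $n$ or $i$. Write $\E S_n=n\mu_n$ and $\Var S_n=nv_n$. In each regime, if $|p_n-\theta_n|\le2\delta_n$, then
\[
\tfrac1n\,q_{p_n}(S_n)=\mu_n+z\sqrt{v_n}\,a_n+o(a_n).
\]
\end{lem}

The variances are allowed to vanish. The proof, which is the usual G\"artner--Ellis argument~\cite{dz98}, is in Appendix~\ref{app:tail}.

\section{Hypothesis testing}\label{sec:hypo}

\subsection{Hypothesis testing divergence}

For $\eps\in(0,1)$ let
\[
\beta_\eps(\rho\|\sigma)=\min\{\Tr\sigma T: 0\le T\le I,\ \Tr\rho(I-T)\le\eps\},\qquad
D_{\mathrm h}^\eps(\rho\|\sigma)=-\log\frac{\beta_\eps(\rho\|\sigma)}{1-\eps}.
\]

\begin{thm}[Moderate deviations in hypothesis testing]\label{thm:hypo}
Let $\rho_i$ and $\sigma_i$ be states on $\cH$ with $\sigma_i\ge\lambda I$ for a fixed $\lambda>0$. Put $D_n=\frac1n\sum_{i=1}^nD(\rho_i\|\sigma_i)$ and $V_n=\frac1n\sum_{i=1}^nV(\rho_i\|\sigma_i)$. In each regime of Section~\ref{sec:tail},
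\[
\frac1nD_{\mathrm h}^{\theta_n}\biggl(\bigotimes_{i=1}^n\rho_i\biggm\|\bigotimes_{i=1}^n\sigma_i\biggr)=D_n+z\sqrt{V_n}\,a_n+o(a_n).
\]
In particular, the second term is $-\sqrt{2V_n}\,a_n$ at error $\eps_n$ and $+\sqrt{2V_n}\,a_n$ at error $1-\eps_n$.
\end{thm}

For identical copies of $\rho$ and $\sigma$, it is enough that the support of $\sigma$ contain that of $\rho$, since we may restrict to that support.

\subsection{Nussbaum--Szko{\l}a distributions}

Let $\rho=\sum_jr_j|\phi_j\rangle\langle\phi_j|$ and $\sigma=\sum_ks_k|\psi_k\rangle\langle\psi_k|>0$ be expansions in orthonormal eigenbases, and put $c_{kj}=\langle\psi_k|\phi_j\rangle$. Following Ref.~\cite{ns09}, draw $(j,k)$ with probability $r_j|c_{kj}|^2$ and set
\[
Z(\rho\|\sigma)=\log(r_j/s_k).
\]
The law of this variable does not depend on the choice of eigenbases. For states on $\cH$ with $\sigma\ge\lambda I$, it satisfies
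\begin{equation}\label{eq:moments}
\E Z=D(\rho\|\sigma),\qquad \Var Z=V(\rho\|\sigma),\qquad \E e^{|Z|}\le d/\lambda.
\end{equation}
The two identities follow by evaluating the traces in the eigenbases. The inequality follows from $e^{|Z|}\le1/(r_js_k)$ and $\sum_{j,k}|c_{kj}|^2=d$. Using product eigenbases, we see that $Z(\bigotimes_i\rho_i\|\bigotimes_i\sigma_i)$ is distributed as a sum of independent variables $Z(\rho_i\|\sigma_i)$.

\subsection{One-shot bounds}

\begin{lem}[Truncation]\label{lem:trunc}
Let $\rho$ and $\sigma>0$ be finite-dimensional states, let $\gamma\in\mathbb{R}$ and $\delta>0$, and put $p=\Pr[Z(\rho\|\sigma)\le\gamma]$.
\begin{enumerate}
\item[(a)] There is an operator $A\ge0$, depending measurably on $\rho$, such that
\[
\Tr\rho(I+A)^{-1}\le p+\delta\qquad\text{and}\qquad\Tr\sigma A\le e^{-\gamma}/\delta.
\]
\item[(b)] Every $0\le T\le I$ satisfies
\[
\Tr\rho(I-T)\ge p-\delta-(e^\gamma/\delta)\Tr\sigma T.
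\]
\end{enumerate}
\end{lem}
\begin{proof}
Split the identity $I=\sum_{j,k}c_{kj}|\psi_k\rangle\langle\phi_j|$ as $K+L$, where $K$ contains the terms with $r_j>e^\gamma s_k$ and $L$ contains the others. The operators $|\psi_k\rangle\langle\phi_j|$ are orthonormal for the Hilbert--Schmidt inner product. Therefore
\[
\norm{L\sqrt\rho}^2=p,\qquad\norm{K\sqrt\rho}^2=1-p,
\]
and, because $\sum_{j,k}r_j|c_{kj}|^2=1$,
\[
\norm{\sqrt\sigma K}^2=\sum_{r_j>e^\gamma s_k}s_k|c_{kj}|^2\le e^{-\gamma},\qquad
\norm{\sigma^{-1/2}L\rho}^2=\sum_{r_j\le e^\gamma s_k}\frac{r_j^2}{s_k}|c_{kj}|^2\le e^\gamma.
\]
Also $K=\sum_k|\psi_k\rangle\langle\psi_k|\,\mathbf 1_{(e^\gamma s_k,\infty)}(\rho)$, so $K$ and $p$ are Borel functions of $\rho$.

(a) Take $A=KK^\dagger/\delta$. Then $\Tr\sigma A=\norm{\sqrt\sigma K}^2/\delta\le e^{-\gamma}/\delta$. The block matrices
\[
N=\begin{pmatrix}I&K/\sqrt\delta\end{pmatrix},\qquad
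J=\begin{pmatrix}L\\ \sqrt\delta\,I\end{pmatrix}
\]
satisfy $NN^\dagger=I+A$ and $NJ=I$. Since $N^\dagger(NN^\dagger)^{-1}N$ is an orthogonal projector,
\[
(I+A)^{-1}=J^\dagger N^\dagger(NN^\dagger)^{-1}NJ\le J^\dagger J=L^\dagger L+\delta I.
\]
Taking the trace against $\rho$ proves the other bound.

(b) Expanding $K=I-L$ gives $\rho=K\rho K^\dagger+L\rho+\rho L^\dagger-L\rho L^\dagger$. Take the trace against $T$, discard the last term, and apply Cauchy--Schwarz:
\[
\Tr\rho T\le\norm{K\sqrt\rho}^2+2\norm{T\sqrt\sigma}\,\norm{\sigma^{-1/2}L\rho}
\le1-p+2\sqrt{e^\gamma\Tr\sigma T}.
\]
Here we used $T\le I$ and $T^2\le T$. Finally, $2\sqrt x\le\delta+x/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hypo}]
Apply Lemma~\ref{lem:trunc} to the two product states with $\delta=\delta_n$, and let $S_n$ be their variable $Z$. In part~(a), take $\gamma=q_{\theta_n-\delta_n}(S_n)-1$ and the test $T=I-(I+A)^{-1}\le A$. In part~(b), take $\gamma=q_{\theta_n+2\delta_n}(S_n)$ and an optimal test. This gives
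\[
q_{\theta_n-\delta_n}(S_n)-1-\log(1/\delta_n)\le-\log\beta_{\theta_n}\le q_{\theta_n+2\delta_n}(S_n)+2\log(1/\delta_n).
\]
Now use~\eqref{eq:moments} and Lemma~\ref{lem:tail}. By~\eqref{eq:slack}, both $\log\delta_n$ and $\log(1-\theta_n)$ are $o(na_n)$.
\end{proof}

\section{Channel coding}\label{sec:channels}

\begin{thm}[Moderate deviations in c-q channel coding]\label{thm:main}
Let $\cW$ be a memoryless c-q channel with an arbitrary input set and a finite-dimensional output space. For every moderate sequence $\{a_n\}_n$, with $\eps_n=e^{-na_n^2}$,
\begin{align}
R^*(n,\eps_n)&=C-\sqrt{2V_{\min}}\,a_n+o(a_n),\label{eq:below}\\
R^*(n,1-\eps_n)&=C+\sqrt{2V_{\max}}\,a_n+o(a_n).\label{eq:above}
\end{align}
For fixed $\eps\in(0,1)$, with $V_\eps=V_{\min}$ if $\eps\le1/2$ and $V_\eps=V_{\max}$ otherwise,
\begin{equation}\label{eq:fixed}
R^*(n,\eps)=C+\sqrt{V_\eps/n}\;\Phi^{-1}(\eps)+o(n^{-1/2}).
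\end{equation}
\end{thm}

Equation~\eqref{eq:fixed} is the expansion of Ref.~\cite{tt15}. It shows that $C$ and the quantities in~\eqref{eq:dispersions} coincide with the operationally defined capacity and dispersions of Ref.~\cite{ctt17}.

The theorem can also be read as a statement about $\eps^*(n,R)=\inf\{\eps:R^*(n,\eps)\ge R\}$.

\begin{cor}
Let $\{x_n\}_n$ be moderate. If $V_{\min}>0$, respectively $V_{\max}>0$, then
\[
\frac{\log\eps^*(n,C-x_n)}{nx_n^2}\to-\frac1{2V_{\min}},
\qquad\text{respectively}\qquad
\frac{\log\bigl(1-\eps^*(n,C+x_n)\bigr)}{nx_n^2}\to-\frac1{2V_{\max}}.
\]
\end{cor}
\begin{proof}
Apply~\eqref{eq:below} with $a_n=cx_n$. For large $n$, we get $\eps^*(n,C-x_n)\le e^{-c^2nx_n^2}$ if $2c^2V_{\min}<1$, and the reverse inequality if $2c^2V_{\min}>1$. The second limit follows from~\eqref{eq:above} in the same way.
\end{proof}

\begin{remark}
As in Refs.~\cite{tt15,ctt17}, the theorem extends to image-additive quantum channels and to encoders restricted to separable states. In those settings each $n$-letter output is a mixture of products of single-letter outputs. Replacing it by its best component does not increase the error.
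\end{remark}

All three parts of Theorem~\ref{thm:main} say that, in the corresponding regime of Section~\ref{sec:tail},
\[
\lim_{n\to\infty}\frac{R^*(n,\theta_n)-C}{a_n}=\max_{P\in\Pi}z\sqrt{v(P)}.
\]
We prove the lower bound in Section~\ref{sec:ach} and the upper bound in Section~\ref{sec:opt}. In both we abbreviate $\theta=\theta_n$ and $\delta=\delta_n$.

\subsection{Achievability}\label{sec:ach}

\begin{prop}[Achievability]\label{prop:ach}
In each regime and for every $P\in\Pi$,
\[
R^*(n,\theta_n)\ge C+z\sqrt{v(P)}\,a_n+o(a_n).
\]
\end{prop}
\begin{proof}
Let $\rho$ be a tensor product of $n$ states drawn independently from $P$. Its expectation is $\sigma=(\sigma^*)^{\otimes n}$. Let $S_n$ be obtained by first drawing $\rho$ and then drawing $Z(\rho\|\sigma)$. Set
\[
\gamma=q_{\theta-2\delta}(S_n)-1,\qquad M=\lceil\delta^2e^\gamma\rceil.
\]
Draw $M$ independent copies $\rho^{(1)},\dots,\rho^{(M)}$ of $\rho$, and let $A_m$ be the operator of Lemma~\ref{lem:trunc}(a) for the pair $(\rho^{(m)},\sigma)$. Define
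\[
G_0=I,\qquad G_m=(I+A_1+\dots+A_m)^{-1},\qquad T_m=G_{m-1}-G_m.
\]
Inversion reverses the operator order, so $T_m\ge0$. Moreover $\sum_mT_m=I-G_M\le I$. Assigning the remainder $G_M$ to any message completes the POVM and cannot increase the error. Since $I-(I+X)^{-1}\le X$ for $X\ge0$, we have the union bound
\begin{equation}\label{eq:union}
I-T_m=G_m+(I-G_{m-1})\le(I+A_m)^{-1}+\sum_{l<m}A_l.
\end{equation}
For $l<m$, independence gives $\E\Tr\rho^{(m)}A_l=\E\Tr\sigma A_l\le e^{-\gamma}/\delta$. Hence, for every $m$,
\[
\E\Tr\rho^{(m)}(I-T_m)\le\Pr[S_n\le\gamma]+\delta+(M-1)e^{-\gamma}/\delta<(\theta-2\delta)+\delta+\delta=\theta.
\]
Some realisation therefore has average error strictly below $\theta$. Its letters lie in $\cSo$. Keeping the decoder fixed, we can replace them by nearby outputs of $\cW$ while the error stays below $\theta$. Thus
\[
\log M^*(n,\theta)\ge q_{\theta-2\delta}(S_n)-1-2\log(1/\delta).
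\]

The variable $S_n$ is a sum of $n$ independent, identically distributed terms. By~\eqref{eq:moments} and Lemma~\ref{lem:centre}, the conditional mean of each term given its letter is almost surely $C$. Each term thus has mean $C$ and variance $v(P)$, and~\eqref{eq:moments} bounds its exponential moment. Lemma~\ref{lem:tail} and~\eqref{eq:slack} finish the proof.
\end{proof}

\subsection{Optimality}\label{sec:opt}

We first recall that one operator dominates all tensor powers~\cite{hayashi09u,ckr09}. Take the projector onto the symmetric subspace of $(\cH\otimes\cH)^{\otimes n}$, and trace out the second factor of each pair to obtain $\Omega_n$. If $|\xi\rangle\in\cH\otimes\cH$ purifies a state $\tau$, then $|\xi\rangle^{\otimes n}$ is a unit vector in the symmetric subspace. Hence
\begin{equation}\label{eq:universal}
\tau^{\otimes n}\le\Omega_n\quad\text{for every state }\tau,\qquad
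\Tr\Omega_n=\binom{n+d^2-1}{n}\le(n+1)^{d^2}.
\end{equation}

\begin{prop}[Optimality]\label{prop:opt}
In each regime,
\[
\limsup_{n\to\infty}\frac{R^*(n,\theta_n)-C}{a_n}\le\max_{P\in\Pi}z\sqrt{v(P)}.
\]
\end{prop}
\begin{proof}
Take a code of size $M=M^*(n,\theta)$ and average error at most $\theta$, with output states $\rho^{(m)}$ and decoder $\{T_m\}$. Let $P^{(m)}\in\cP$ be the empirical distribution of the $n$ factors of $\rho^{(m)}$. With the midpoint state of~\eqref{eq:tau}, define
\[
\sigma^{(m)}=\bigl(\tau_{P^{(m)}}\bigr)^{\otimes n},\qquad
\gamma=\max_m\,q_{\theta+2\delta}\bigl(Z(\rho^{(m)}\|\sigma^{(m)})\bigr).
\]
Lemma~\ref{lem:trunc}(b) and~\eqref{eq:universal} give, for every $m$,
\[
\Tr\rho^{(m)}(I-T_m)\ge\theta+\delta-(e^\gamma/\delta)\Tr\Omega_nT_m.
\]
Average over $m$. The left side becomes at most $\theta$, and $\sum_mT_m=I$, so
\begin{equation}\label{eq:converse}
\log M^*(n,\theta)\le\gamma+2\log(1/\delta)+d^2\log(n+1)=\gamma+o(na_n).
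\end{equation}

Choose a codeword attaining the maximum in $\gamma$, and call its empirical distribution $P_n$. Its variable $Z$ is a sum of $n$ independent terms. Their exponential moments are uniformly bounded by~\eqref{eq:moments}, because $\tau_{P_n}\ge\sigma^*/2$. Their average variance is $v(P_n)$. By convexity of $D$ and Lemma~\ref{lem:centre}, their average mean is
\[
\int D(\rho\|\tau_{P_n})\dd P_n(\rho)\le\tfrac12\chi(P_n)+\tfrac12C.
\]
Inserting Lemma~\ref{lem:tail} into~\eqref{eq:converse} therefore gives
\begin{equation}\label{eq:final}
\frac{R^*(n,\theta_n)-C}{a_n}\le-\frac{C-\chi(P_n)}{2a_n}+z\sqrt{v(P_n)}+o(1).
\end{equation}
Pass to a subsequence along which the left side tends to its upper limit and $P_n$ converges to some $P\in\cP$. Recall that $\chi$ and $v$ are continuous. If $P\notin\Pi$, the right side of~\eqref{eq:final} tends to $-\infty$. If $P\in\Pi$, its first term is nonpositive and its second tends to $z\sqrt{v(P)}$. The claim holds in both cases.
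\end{proof}

Propositions~\ref{prop:ach} and~\ref{prop:opt} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

For channels with finite-dimensional outputs, the expansions below capacity, above capacity and at fixed error follow from one argument. Its operator content is Lemma~\ref{lem:trunc} together with~\eqref{eq:union} and~\eqref{eq:universal}. The regime enters only through a classical quantile.

We have not sharpened the remainder $o(a_n)$. The one-shot bounds give up terms of order $na_n^2+\log n$ in $\log M^*$, and the final compactness step provides no rate of convergence. The union bound~\eqref{eq:union} holds for arbitrary positive operators, so it may also shorten other packing arguments.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

The $v_n$ are bounded, so by passing to subsequences we may assume that $v_n\to v\ge0$. Put
\[
b_n=na_n^2,\qquad W_n=\frac{S_n-n\mu_n}{na_n}.
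\]
We must show that $q_{p_n}(W_n)\to z\sqrt v$.

By Jensen's inequality, each centred summand $X=Z_{n,i}-\E Z_{n,i}$ has $\E e^{|X|}\le B^2$. For $|s|\le1/2$, the remainder in the second-order Taylor expansion of $e^{sX}$ is at most $|sX|^3e^{|X|/2}/6$. Hence $\log\E e^{sX}=\frac12s^2\Var X+O(|s|^3)$, with a constant depending only on $B$. Setting $s=ta_n$ and summing over $i$ gives
\begin{equation}\label{eq:mgf}
\frac1{b_n}\log\E e^{tb_nW_n}\to\frac{vt^2}2\qquad\text{for every }t\in\mathbb{R}.
\end{equation}
The same limit holds for $-W_n$.

\paragraph*{Upper bound.}
Consider the two moderate regimes, where $b_n\to\infty$ and $\eps_n=e^{-b_n}$. For $x,t>0$, Markov's inequality and~\eqref{eq:mgf} give
\[
\Pr[\pm W_n\ge x]\le\exp\bigl(-b_n(tx-vt^2/2+o(1))\bigr).
\]
Taking $t$ small shows that~\eqref{eq:mgf} forces $W_n\to0$ in probability. Taking $t=2/x$ makes $tx-vt^2/2=2-2v/x^2$, and so
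\begin{equation}\label{eq:upper}
\Pr[\pm W_n\ge x]/\eps_n\to0\qquad\text{for }x>\sqrt{2v}.
\end{equation}

\paragraph*{Lower bound.}
We claim that
\begin{equation}\label{eq:lower}
\Pr[\pm W_n>x]/\eps_n\to\infty\qquad\text{for }x<\sqrt{2v}.
\end{equation}
By symmetry it suffices to treat $W_n$. For $x<0$ the probability tends to one, so suppose $0\le x<\sqrt{2v}$. Choose $y\in(x,\sqrt{2v})$ and put $t=y/v$. Tilt the law of $W_n$ by the density $e^{tb_nW_n}/\E e^{tb_nW_n}$. Under the tilted law, $W_n-y$ again satisfies~\eqref{eq:mgf}, because
\[
v(t+u)^2/2-vt^2/2-uy=vu^2/2\qquad\text{for every }u\in\mathbb{R}.
\]
Thus, for $0<\eta<y-x$, the event $|W_n-y|<\eta$ has tilted probability tending to one. Undoing the tilt on this event gives
\[
\Pr[W_n>x]\ge(1-o(1))\,e^{-tb_n(y+\eta)}\,\E e^{tb_nW_n}
=\exp\Bigl(-b_n\Bigl(\frac{y^2}{2v}+t\eta+o(1)\Bigr)\Bigr).
\]
Since $y^2<2v$, a sufficiently small $\eta$ proves~\eqref{eq:lower}.

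\paragraph*{Quantiles.}
In the large-error regime $(1-p_n)/\eps_n\to1$. Equations~\eqref{eq:upper} and~\eqref{eq:lower} for $W_n$ then show that $q_{p_n}(W_n)$ is eventually at most any fixed $x>\sqrt{2v}$ and greater than any fixed $x<\sqrt{2v}$. So it tends to $\sqrt{2v}$. In the small-error regime $p_n/\eps_n\to1$, and the same equations for $-W_n$ give the limit $-\sqrt{2v}$.

In the fixed-error regime $b_n=1$. Then~\eqref{eq:mgf} says that the moment generating functions converge everywhere to that of a centred normal law of variance $v$. This implies convergence in distribution~\cite{curtiss42}. The limiting quantile function $\sqrt v\,\Phi^{-1}$ is continuous on $(0,1)$, also when $v=0$, and $p_n\to\eps$. Hence $q_{p_n}(W_n)\to\sqrt v\,\Phi^{-1}(\eps)$. \qed

\end{document}
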